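\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remarks}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\db}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\etol}{\epsilon_{\mathrm{tol}}}

\title{Whole-Sequence Convergence of Learnable Descent Algorithms\\ for Nonsmooth Nonconvex Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learnable descent algorithm (LDA) of Chen, Liu, Ye and Zhang minimizes a smooth fidelity term plus the $l_{2,1}$ norm of a nonlinear feature map. It is known to stop within $O(\epsilon^{-3})$ iterations and to have a subsequence whose accumulation points are Clarke stationary. We show that LDA can fail to converge even for semialgebraic data, because it reduces its smoothing parameter geometrically. We then give a variant with harmonic reduction. Under the original assumptions, it has the best known complexity order $O(\epsilon^{-5/2})$ and all its accumulation points are Clarke stationary. If the data are definable in an o-minimal structure, as standard networks are, its entire sequence has finite length and converges, and the complexity becomes $O(\epsilon^{-3/2})$. We also prove convergence for every prescribed smoothing schedule $k^{-\beta}$ with $0<\beta\le1$, which was known for $\beta>1/2$ and linear feature maps. The main tool is a Kurdyka--{\L}ojasiewicz inequality for functions that depend on a parameter.
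\end{abstract}

\section{Introduction}

Many image reconstruction networks are obtained by unrolling an optimization method for a variational model with a learned regularizer. One hopes that such a network, when it is run past the depth at which it was trained, settles on a single image that is stationary for the model. Statements about subsequences do not guarantee this, since they allow the output to move between different images forever.

\subsection{Background of learnable descent algorithms}

Chen, Liu, Ye and Zhang \cite{CLYZ} studied the model
\begin{equation}\label{eq:phi}
\min_{\x\in\R^n}\ \phi(\x):=f(\x)+r(\x),\qquad r(\x):=\sum_{i=1}^m\|\g_i(\x)\|,
\end{equation}
where $f$ is smooth and $\g=(\g_1,\dots,\g_m):\R^n\to\R^{md}$ is a smooth network. Their algorithm, LDA, descends on a smoothed objective $\phi_\eps$ and multiplies $\eps$ by a factor $\gamma<1$ whenever $\|\nabla\phi_\eps\|$ falls below a multiple of $\eps$. They proved two theorems. First, a pair $(\x,\eps)$ with
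\begin{equation}\label{eq:stop}
\|\nabla\phi_\eps(\x)\|<\sigma\eps<\etol
\end{equation}
is found in $O(\etol^{-3})$ iterations, where $\sigma>0$ is a parameter. Second, the iterates at which $\eps$ is reduced have only Clarke stationary accumulation points.

For a fixed objective, the Kurdyka--{\L}ojasiewicz (KL) inequality turns a statement of the second kind into convergence of the whole sequence \cite{AMA,ABS}. Here the objective changes infinitely often. Even the simple family $\eps\psi(\x)$ has in general no KL inequality that is uniform as $\eps\downarrow0$, and gradients of order $\eps$ are exactly those tested in \eqref{eq:stop}.

\subsection{Our results and approach}

We strengthen both theorems of \cite{CLYZ}.
\begin{enumerate}
\item Under the assumptions of \cite{CLYZ}, our Algorithm~\ref{alg} attains \eqref{eq:stop} with $O(\etol^{-5/2})$ gradient evaluations, and every accumulation point of its entire sequence is Clarke stationary (Theorem~\ref{thm:basic}).
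\item If $f$ and $\g$ are also definable in an o-minimal structure, the sequence has finite length and converges to a Clarke stationary point, and $O(\etol^{-3/2})$ evaluations suffice (Theorem~\ref{thm:main}). This is our main result.
\item Finite length and convergence also hold for prescribed schedules, including $\eps_k\asymp k^{-\beta}$ for every $\beta\in(0,1]$ (Theorem~\ref{thm:schedule}).
\item LDA itself has to be modified: for every $\gamma\in(0,1)$ it fails to converge on some semialgebraic problem in $\R^3$ (Theorem~\ref{thm:example}).
\end{enumerate}
The exponent $5/2$ in item 1 is already known in minimax optimization. To our knowledge, the convergence statements in items 2 and 3 and the example in item 4 are new.

Our approach is to reparametrize the values of $\phi_\eps$ by a bounded function that depends on $\eps$. In the new scale a descent step gains an amount proportional to its length, while a change of $\eps$ has the same effect as a displacement of $\x$ with integrable speed. A count of level crossings then bounds the total length.

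\subsection{Notations and organization}

Norms are Euclidean or induced operator norms, except for $\|\cdot\|_1$. The closed ball with center $\x$ and radius $t$ is $B(\x,t)$. For a function of $(\x,\eps)$, the symbol $\nabla$ refers to $\x$ only. We write $a\asymp b$ if $a/b$ lies between two positive constants. Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:main} contains the algorithm and its analysis, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

\subsection{Learnable descent algorithms}

LDA combines Nesterov's smoothing \cite{Nes} and the reduction rule of X.~Chen \cite{Chen} with a learned step that is safeguarded by a gradient step. Inexact, alternating and transferable versions appear in \cite{ELDA,LPAM,CDY}. Their convergence theorems likewise concern accumulation points.

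\subsection{Complexity and convergence of smoothing methods}

Drusvyatskiy and Paquette \cite{DP} combined smoothing with accelerated solution of proximal subproblems for composite problems. Condition \eqref{eq:stop} gives an approximate game-stationary point of the minimax form of \eqref{eq:phi}. For nonconvex--concave problems such points can be found with $\widetilde O(\epsilon^{-5/2})$ gradients \cite{KM,LJJ}, and Pan, Zheng and Li \cite{PZL} showed that the deterministic complexity of that class is $\Theta(\epsilon^{-5/2})$. Our accelerated safeguard uses the same proximal idea. As in \cite{LOZ}, we avoid a logarithm by making the gradient of each subproblem small.

B\"ohm and Wright \cite{BW} obtained an $O(\epsilon^{-3})$ bound for the prescribed schedule $\eps_k\asymp k^{-1/3}$, and Kume and Yamada \cite{KY} treated nonlinear inner maps. Neither paper proves convergence of the iterates. The closest result to ours is due to Tao \cite[Theorem 6.1]{Tao}, who treats the smoothing parameter as an extra variable in a KL argument. It gives finite length for definable data, a linear inner map, and $\eps_k\asymp k^{-\beta}$ with $1/2<\beta\le1$. We allow nonlinear inner maps, adaptive schedules and all $\beta\in(0,1]$, including the value $1/3$ of \cite{BW}. Tao also covers a convex constraint and fractional objectives, which we do not.

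\subsection{Tame geometry}

Kurdyka \cite{Kur} proved the KL inequality by following a curve of points with small gradient on successive level sets. We carry out this construction with a parameter. Bounded control functions that depend on both the objective value and a scale appear in the proof of the gradient conjecture \cite{KMP}. Integrable bounds on the speed of a moving definable set appear in \cite{DD}. Lemma~\ref{lem:KL} draws on all three ideas.

\section{Harmonic LDA and Convergence Analysis}\label{sec:main}

The following assumptions of \cite{CLYZ} are in force throughout.
\begin{itemize}
\item \textbf{(A1)} $f$ has an $L_f$-Lipschitz gradient. We take $L_f>0$.
\item \textbf{(A2)} The Jacobian $\nabla\g$ is $L_g$-Lipschitz, and $\|\nabla\g\|\le M$ on $\R^n$, where $M>0$.
\item \textbf{(A3)} $\phi$ is coercive. Its minimum is denoted by $\phi^*$.
\end{itemize}
A fourth assumption is used only where we say so.
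\begin{itemize}
\item \textbf{(A4)} The restrictions of $f$ and $\g$ to balls are definable in one o-minimal expansion of the real field.
\end{itemize}

\begin{remark}
An o-minimal expansion of the real field remains o-minimal when the exponential is added \cite{Spe}. We therefore assume that $\exp$, and hence every real power, is definable. Assumption (A4) holds for a quadratic $f$ and any network with piecewise polynomial, sigmoid, tanh, ELU or softplus activations. In particular it holds for the network of \cite{CLYZ}, whatever its weights.
\end{remark}

\subsection{Properties of the Smoothed Objective}

Let $\mathcal Y=\{\y\in\R^{md}:\|\y_i\|\le1\text{ for all }i\}$, and put
\[
r_\eps(\x)=\max_{\y\in\mathcal Y}\Big\{\langle\g(\x),\y\rangle-\frac\eps2\|\y\|^2\Big\},\quad
\phi_\eps=f+r_\eps,\quad \rho=L_f+\sqrt mL_g,\quad L_\eps=\rho+\frac{M^2}\eps .
\]
The unique maximizer $\y_\eps(\x)$ has blocks $\g_i(\x)/\max\{\|\g_i(\x)\|,\eps\}$. By Danskin's theorem, $\phi_\eps(\x)$ is $C^1$ in $(\x,\eps)$ for $\eps>0$, and $\nabla\phi_\eps=\nabla f+\nabla\g^\top\y_\eps$. As usual, $\x$ is Clarke stationary if $0$ belongs to the Clarke subdifferential $\partial\phi(\x)$.

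\begin{lemma}\label{lem:smooth}
The following statements hold.
\begin{enumerate}
\item $\phi_\eps\le\phi\le\phi_\eps+m\eps/2$, and $\phi_\eps+m\eps/2$ is nondecreasing in $\eps$.
\item $\nabla\phi_\eps$ is $L_\eps$-Lipschitz, and $\phi_\eps+\frac\rho2\|\cdot\|^2$ is convex.
\item $\|\nabla\phi_\eps(\x)-\nabla\phi_{\eps'}(\x)\|\le M\sqrt m\,(1-\eps'/\eps)$ for $0<\eps'\le\eps$.
\item If $\x_j\to\x$, $\eps_j\to0$ and $\nabla\phi_{\eps_j}(\x_j)\to0$, then $\x$ is Clarke stationary.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement 1 follows from $\|\y\|^2\le m$ on $\mathcal Y$. The vector $\y_\eps$ is the projection of $\g/\eps$ onto $\mathcal Y$, so it is $(M/\eps)$-Lipschitz in $\x$. This gives the constant $L_\eps$. Moreover, $\phi_\eps$ is a maximum of functions with $\rho$-Lipschitz gradients, which completes Statement 2. Each block of $\y_\eps$ is the corresponding block of $\y_{\eps'}$ times a factor in $[\eps'/\eps,1]$, which gives Statement 3. Finally, passing to the limit in
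\[
\phi_{\eps_j}(\z)\ge\phi_{\eps_j}(\x_j)+\langle\nabla\phi_{\eps_j}(\x_j),\z-\x_j\rangle-\tfrac\rho2\|\z-\x_j\|^2
\]
yields $\phi(\z)\ge\phi(\x)-\frac\rho2\|\z-\x\|^2$ for all $\z$. Hence $0\in\partial\phi(\x)$.
\end{proof}

\subsection{The Modified Descent Algorithm}

Fix $\delta_1\ge\delta_2>1$. With a step size
\begin{equation}\label{eq:alpha}
\frac1{\delta_1L_{\eps_k}}\le\alpha_k\le\frac1{\delta_2L_{\eps_k}}
\end{equation}
and a free step size $\tau_k$, LDA forms
\begin{equation}\label{eq:lda}
\vb_{k+1}=\x_k-\alpha_k\nabla\phi_{\eps_k}(\x_k),\qquad
\ub_{k+1}=\z_{k+1}-\tau_k\nabla r_{\eps_k}(\z_{k+1}),
\end{equation}
where $\z_{k+1}=\x_k-\alpha_k\nabla f(\x_k)$. The candidate with the smaller value of $\phi_{\eps_k}$ becomes $\x_{k+1}$. Then $\eps_{k+1}=\gamma\eps_k$ if $\|\nabla\phi_{\eps_k}(\x_{k+1})\|<\sigma\gamma\eps_k$, and $\eps_{k+1}=\eps_k$ otherwise.

In Algorithm~\ref{alg}, a reduction adds a constant to $1/\eps$. By Lemma~\ref{lem:smooth}(3), a gradient of order $\eps$ then stays of order $\eps$. We also limit the length of the learned step. The safeguard $\vb_{k+1}$ is computed by one of two rules, fixed in advance. Write $\x=\x_k$ and $\eps=\eps_k$.
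\begin{itemize}
\item[\textbf{(G)}] Take the gradient step in \eqref{eq:lda}, with step size \eqref{eq:alpha}.
\item[\textbf{(P)}] For $i=0,1,\dots$, let $\lambda=4^{-i}L_\eps$ and $G=\phi_\eps+\lambda\|\cdot-\x\|^2$. Starting at $\x$, apply to $G$ first $10\cdot2^i$ steps of the fast gradient method and then $10\cdot2^i$ steps of OGM-G \cite{KF}, both with Lipschitz constant $3L_\eps$. Call the result $\vb$. Return $\vb$ as soon as $\|\nabla\phi_\eps(\vb)\|<\sigma\eps$ or $\lambda<4\rho$.
\end{itemize}
For a convex function $G$ with $L$-Lipschitz gradient and minimizer $\p$, the outputs of $N$ steps of these two methods, started at $\z_0$, satisfy respectively \cite{BT,KF}
\begin{equation}\label{eq:fast}
G(\z_N)-G(\p)\le\frac{2L\|\z_0-\p\|^2}{N^2},\qquad
\|\nabla G(\z_N)\|^2\le\frac{4L(G(\z_0)-G(\p))}{N^2}.
\end{equation}
The idea of concatenating them is from \cite{NGGD}. Every trial in (P) has $\lambda\ge\rho$, so one use of (P) costs $O(\sqrt{L_\eps/\rho})$ gradients.

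\begin{algorithm}[t]
\caption{Harmonic LDA for problem \eqref{eq:phi}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\x_0$; $\eps_0,\sigma,h>0$; $\Gamma\ge1$; a summable sequence $e_k\ge0$; $\etol\ge0$.
\FOR{$k=0,1,2,\dots$}
\IF{$\|\nabla\phi_{\eps_k}(\x_k)\|<\sigma\eps_k$}
\STATE \emph{Reduction iteration.} If $\sigma\eps_k<\etol$, return $\x_k$.
\STATE Set $\x_{k+1}=\x_k$ and $\eps_{k+1}=\eps_k/(1+h\eps_k)$.
\ELSE
\STATE \emph{Descent iteration.} Compute $\vb_{k+1}$ by (G) or (P), and any learned candidate $\ub_{k+1}$.
\STATE Set $\x_{k+1}=\ub_{k+1}$ if (a) $\phi_{\eps_k}(\ub_{k+1})\le\phi_{\eps_k}(\vb_{k+1})$, (b) $\|\ub_{k+1}-\x_k\|\le\Gamma\|\vb_{k+1}-\x_k\|+e_k$, and (c) $\|\nabla\phi_{\eps_k}(\vb_{k+1})\|\ge\sigma\eps_k$. Otherwise set $\x_{k+1}=\vb_{k+1}$.
\STATE Set $\eps_{k+1}=\eps_k$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The candidate $\ub_{k+1}$ is arbitrary and may be the one in \eqref{eq:lda}. Large values of $e_k$ during the trained phases make test (b) inactive there. We count evaluations of $\phi_\eps$ and $\nabla\phi_\eps$, charging $O(1)$ for each candidate. A run with $\etol>0$ is regarded as a truncation of the run with $\etol=0$.

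\subsection{Convergence and Complexity Analysis}

We first record what the two safeguards have in common.

\begin{lemma}\label{lem:step}
In a descent iteration, write $\x=\x_k$, $\vb=\vb_{k+1}$, $\eps=\eps_k$ and $s=\|\vb-\x\|$.
\begin{enumerate}
\item On $B(\x,s/7)$ we have $\phi_\eps\ge\phi_\eps(\vb)$ and $\|\nabla\phi_\eps\|\ge\sigma\eps/20$.
\item The decrease $\phi_\eps(\x)-\phi_\eps(\vb)$ is at least $\rho s^2/2$, and at least $\frac s4\min\{\|\nabla\phi_\eps(\x)\|,\|\nabla\phi_\eps(\vb)\|\}$.
\item If $\|\nabla\phi_\eps(\vb)\|\ge\sigma\eps$, then $s\ge\sigma\eps/(\delta_1L_\eps)$ for \textup{(G)} and $s\ge\sigma\eps/(11\rho)$ for \textup{(P)}.
\end{enumerate}
\end{lemma}

\begin{proof}
For (G), put $\db=\nabla\phi_\eps(\x)$. Then $\|\db\|\ge\sigma\eps$, $s=\alpha_k\|\db\|$ and $L_\eps s\le\|\db\|$, and the decrease is at least $s\|\db\|/2$. On $B(\x,s/7)$ the gradient has norm at least $6\|\db\|/7$, and $\phi_\eps\ge\phi_\eps(\x)-(\frac17+\frac1{98})s\|\db\|$. All three statements follow.

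For (P), consider any trial. The function $G$ is $\lambda$-strongly convex with a $3L_\eps$-Lipschitz gradient. Let $\p$ be its minimizer and $D=\|\p-\x\|$. By \eqref{eq:fast}, $\|\nabla G(\vb)\|\le3\sqrt8\,\lambda D/100\le\lambda D/10$. Hence
\begin{equation}\label{eq:prox}
0.9D\le\|\vb-\x\|\le1.1D,\qquad \|\nabla\phi_\eps(\vb)\|\le2.3\lambda D,\qquad G(\vb)-G(\p)\le\lambda D^2/200 .
\end{equation}
For $\z\in B(\x,D/6)$ we obtain
\begin{align*}
\phi_\eps(\z)&\ge G(\p)-\lambda D^2/36\ge\phi_\eps(\vb)+\tfrac34\lambda D^2,\\
\|\nabla\phi_\eps(\z)\|&\ge\lambda\|\z-\p\|-2\lambda\|\z-\x\|\ge\lambda D/2 .
\end{align*}
We claim that $\lambda D\ge\sigma\eps/10$. In the first trial, $\sigma\eps\le\|\nabla G(\x)\|\le3\lambda D$. In a later trial, let $D'$ belong to the preceding one, whose weight was $4\lambda$. Adding the two minimality inequalities shows $D'\le D$. That trial did not stop, so \eqref{eq:prox} gives $\sigma\eps\le9.2\lambda D'$, and the claim follows.

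Now take the last trial. Since $s/7\le D/6$, Statement 1 holds. Statement 2 follows from the decrease $\frac34\lambda D^2$ and \eqref{eq:prox}. In Statement 3 we have $\lambda<4\rho$, so $\sigma\eps\le9.2\rho D\le11\rho s$.
\end{proof}

Let $s_k=\|\vb_{k+1}-\x_k\|$ in descent iterations and $s_k=0$ in reduction iterations. Put $\Phi_k=\phi_{\eps_k}(\x_k)+m\eps_k/2$ and $\Delta=\phi(\x_0)-\phi^*+m\eps_0/2$. The two lemmas and tests (a), (b) give
\begin{equation}\label{eq:mono}
\phi(\x_{k+1})\le\Phi_{k+1}\le\Phi_k-\tfrac\rho2s_k^2,\qquad \Phi_0-\phi^*\le\Delta,\qquad \|\x_{k+1}-\x_k\|\le\Gamma s_k+e_k .
\end{equation}
In particular, $\{\x_k\}$ is bounded and $s_k\to0$.

\begin{theorem}\label{thm:basic}
Under \textup{(A1)--(A3)}, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item For $0<\etol\le\sigma\eps_0$, it attains \eqref{eq:stop} after $O(\etol^{-5/2})$ evaluations with \textup{(P)}, and after $O(\etol^{-3})$ evaluations with \textup{(G)}. The constants depend only on $\Delta$, $\rho$, $M$ and the parameters of the algorithm.
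\item For $\etol=0$, we have $\eps_k\to0$, and every accumulation point of $\{\x_k\}$ is Clarke stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Up to termination, $\eps_k\ge\eps_*:=\etol/(\sigma(1+h\eps_0))$. Each reduction increases $1/\eps_k$ by $h$, so there are at most $1+1/(h\eps_*)$ reduction iterations. Call a descent iteration \emph{full} if test (c) holds. Every other descent iteration is followed by a reduction iteration.

By Lemma~\ref{lem:step}, a full iteration has $s_k\ge s_*$, where
\begin{equation}\label{eq:sstar}
s_*=\frac{\sigma\eps_*}{\delta_1L_{\eps_*}}\ \text{ for (G)},\qquad s_*=\frac{\sigma\eps_*}{11\rho}\ \text{ for (P)},
\end{equation}
and it lowers $\Phi_k$ by at least $\sigma\eps_*s_*/4$. Hence there are at most $4\Delta/(\sigma\eps_*s_*)$ full iterations. One iteration costs $O(1)$ evaluations with (G) and $O(\eps_*^{-1/2})$ with (P). Both bounds follow.

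2. By Statement 1 there are infinitely many reductions, so $\eps_k\to0$. Suppose that an accumulation point $\hat\x$ is not stationary. By Lemma~\ref{lem:smooth}(4), there are $c,t>0$ with $\|\nabla\phi_\eps\|\ge c$ on $B(\hat\x,3t)$ for all small $\eps$. If $k$ is large and $\x_k\in B(\hat\x,2t)$, then iteration $k$ is a descent iteration, and $\Phi_k-\Phi_{k+1}\ge cs_k/4$ by Lemma~\ref{lem:step}(2). By \eqref{eq:mono}, the steps starting in $B(\hat\x,2t)$ have finite total length.

However, the sequence visits $B(\hat\x,t)$ infinitely often, and it lies outside $B(\hat\x,2t)$ at every late reduction. Each passage adds at least $t$ to that length, a contradiction.
\end{proof}

To prove convergence we use the following facts about o-minimal structures \cite[Chapters 3, 6 and 7]{vdD}.
\begin{itemize}
\item Definable sets and maps have $C^1$ cell decompositions. A definable function of one variable is piecewise $C^1$ and monotone, and the number of pieces is uniformly bounded in a definable family.
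\item A definable family of nonempty sets has a definable selection.
\item If $Y(a,\eps)$ is bounded, definable, and continuous in $a$ for each $\eps>0$, then it is jointly continuous for $\eps$ in some interval $(0,\bar\eps)$. This is the theorem on fiberwise continuity \cite[Chapter 6, \S2]{vdD}.
\end{itemize}

\begin{definition}[Gauge]
A gauge is a nonnegative definable function on an interval $(0,\bar\eps)$ that is integrable there.
\end{definition}

If $\psi$ is a bounded definable function of $\eps$, then it is monotone near $0$, so $|\psi'|$ is a gauge near $0$. Every gauge is dominated near $0$ by a continuous gauge $w$ such that
\begin{equation}\label{eq:w}
w\ge1,\qquad w\text{ is nonincreasing},\qquad \eps w(\eps)\text{ is nondecreasing}.
\end{equation}
To see this, add $\eps^{-1/2}$. Both $w$ and $\eps w$ are monotone near $0$. The first tends to infinity, and integrability forces the second to tend to zero.

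\begin{lemma}\label{lem:curve}
Let $P,Q\ge0$ be definable functions on a set $Z\subset\R^n\times(0,\infty)$. Suppose that for every definable curve $(\x(\eps),\eps)\in Z$, defined for small $\eps>0$, there is a gauge $w$ with $P\le w(\eps)Q$ along the curve near $\eps=0$. Then there is a single gauge $w$ with $P\le w(\eps)Q$ at all points of $Z$ with $\eps$ sufficiently small.
\end{lemma}

\begin{proof}
Let $W(\eps)$ be the supremum of $P/Q$ over the fiber of $Z$ at $\eps$. We use the conventions $0/0=0$, $c/0=\infty$ for $c>0$, and $\sup\emptyset=0$. Near $0$, the definable function $W$ is identically zero, identically infinite, or finite and positive. The first case is trivial. In the second, select a definable curve with $P/Q\ge1/\eps$. This contradicts the hypothesis. In the third, select a definable curve with $P/Q\ge W/2$ and double its gauge.
\end{proof}

In the next two lemmas, $B\subset\R^n$ is a closed ball, and $F(\x,\eps)$ is any definable $C^1$ function of $\x$ in a neighborhood of $B$ and of small $\eps>0$, with $|F|<A$ for a constant $A$. We shall apply them to $F(\x,\eps)=\phi_\eps(\x)$.

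\begin{lemma}[KL inequality with a parameter]\label{lem:KL}
There exist $\bar\eps>0$, a continuous gauge $w$ satisfying \eqref{eq:w}, finitely many definable $C^1$ functions $c_j$ on $(0,\bar\eps)$, and a bounded continuous definable function $Y$ on $[-A,A]\times(0,\bar\eps)$, with the following properties. The function $Y(a,\eps)$ is strictly increasing in $a$. Off the graphs $a=c_j(\eps)$ it is $C^1$, with $Y_a\ge1$. For $\x\in B$, $\eps<\bar\eps$ and $a=F(\x,\eps)$:
\begin{enumerate}
\item If $(a,\eps)$ lies on none of the graphs, then
\begin{equation}\label{eq:KL}
Y_a\|\nabla F\|\ge1,\qquad |Y_a\,\partial_\eps F+Y_\eps|\le w(\eps)\,Y_a\|\nabla F\| .
\end{equation}
\item If $a=c_j(\eps)$, then $|\partial_\eps F-c_j'(\eps)|\le w(\eps)\|\nabla F\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\mathcal D=\{(a,\eps):a\in F(B,\eps)\}$, select definably a point $\z(a,\eps)$ that minimizes $\|\nabla F(\cdot,\eps)\|$ on the compact set $\{\x\in B:F(\x,\eps)=a\}$. For small $\eps$, cell decomposition divides the strip $|a|\le A$ into finitely many graphs $a=c_j(\eps)$ and open bands between them. We may arrange that each band is either disjoint from $\mathcal D$ or contained in it, and that in the latter case $\z$ is $C^1$ and each coordinate of $\partial_a\z$ has constant sign. Define
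\[
Y(a,\eps)=a+\int_{-A}^a\|\partial_a\z(b,\eps)\|_1\,db,
\]
where the integrand is zero outside $\mathcal D$.

The contribution of a band is a signed sum of differences of coordinates of $\z$, with one-sided limits taken at its edges. Since $\z\in B$, the function $Y$ is definable and bounded. It is continuous and strictly increasing in $a$. After decreasing $\bar\eps$ it is jointly continuous. After adding finitely many graphs and decreasing $\bar\eps$ again, it is $C^1$ off the graphs.

On a band in $\mathcal D$, differentiating $F(\z(a,\eps),\eps)=a$ gives $\langle\nabla F(\z,\eps),\partial_a\z\rangle=1$. Thus $Y_a\|\nabla F(\z,\eps)\|\ge1$, and the choice of $\z$ gives the first inequality in \eqref{eq:KL}.

For the second inequality, let $\x(\eps)\in B$ be a definable curve whose values $F(\x(\eps),\eps)$ avoid the graphs. Put $\psi(\eps)=Y(F(\x(\eps),\eps),\eps)$. For small $\eps$, the chain rule and the first inequality give
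\[
|Y_a\,\partial_\eps F+Y_\eps|=|\psi'-Y_a\langle\nabla F,\x'\rangle|\le(|\psi'|+\|\x'\|)\,Y_a\|\nabla F\| .
\]
Both $\psi$ and $\x$ are bounded and definable, so $|\psi'|+\|\x'\|$ is a gauge. Lemma~\ref{lem:curve} provides one gauge for all points off the graphs.

Along a definable curve with $F(\x(\eps),\eps)=c_j(\eps)$, we have $|\partial_\eps F-c_j'|\le\|\x'\|\|\nabla F\|$ for small $\eps$. Lemma~\ref{lem:curve} applies again. Add the finitely many gauges obtained and enlarge the sum to satisfy \eqref{eq:w}.
\end{proof}

The derivative $Y_a$ may be arbitrarily large, so a change of $\eps$ can raise $Y$ sharply even where the gradient is small. The next lemma shows that $Y_a$ can be truncated at any definable height, \emph{without changing the gauge $w$}.

\begin{definition}[Admissible path]
An admissible path is a finite list of compact $C^1$ arcs $(\x(t),\eps(t))$ in $B\times(0,\bar\eps)$. Each arc is either a line segment on which $\eps$ is nonincreasing, or an arc on which $\eps$ is constant and $F$ is strictly decreasing. Each arc starts at the value of $\eps$ where the preceding one ended, and at a value of $F$ that is no larger than the preceding final value. Jumps in $\x$ between arcs are allowed.
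\end{definition}

\begin{lemma}\label{lem:path}
Let $w$ be as in Lemma~\ref{lem:KL}. Let $\kappa(\eps)>0$ be definable, and decrease $\bar\eps$ so that $\kappa$ is continuous on $(0,\bar\eps)$. There are a constant $C_\kappa$ and a definable weight $\omega(\x,\eps)$ with
\begin{equation}\label{eq:omega}
\frac1{\max\{\|\nabla F\|,\kappa\}}\le\omega\le\frac1\kappa
\end{equation}
such that every admissible path satisfies
\begin{equation}\label{eq:path}
\int\omega\,\Big(-\langle\nabla F,\dot\x\rangle-w(\eps)\|\nabla F\|\,|\dot\eps|\Big)\,dt\le C_\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Put $\omega=\min\{Y_a,1/\kappa\}$ if $(F,\eps)$ is off the graphs, and $\omega=1/\kappa$ otherwise. Then \eqref{eq:omega} follows from \eqref{eq:KL}.

If $y=Y(a,\eps)$ with $(a,\eps)$ off the graphs, let $\theta(y,\eps)=\min\{1,1/(\kappa(\eps)Y_a(a,\eps))\}$. Otherwise let $\theta(y,\eps)=0$. This is well defined because $Y$ is strictly increasing in $a$. The function $\theta$ is definable with values in $[0,1]$. Hence the total variation of $\theta(y,\cdot)$ is at most a constant $N$ independent of $y$.

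Along an admissible path set $y(t)=Y(F(\x(t),\eps(t)),\eps(t))$. On each arc, $y$ is continuous. Apart from finitely many points, the arc splits into finitely many open intervals on which $y$ is $C^1$ and monotone, and on which $(F,\eps)$ either stays on one graph or avoids all of them. For a segment this follows from definability. For an arc of the second kind it follows from the strict decrease of $F$.

Off the graphs, \eqref{eq:KL} gives
\[
\dot y\le Y_a\big(\langle\nabla F,\dot\x\rangle+w\|\nabla F\||\dot\eps|\big).
\]
Since $\theta Y_a=\omega$, the integrand of \eqref{eq:path} is at most $-\theta(y,\eps)\dot y$. On a graph we have $\langle\nabla F,\dot\x\rangle=(c_j'-\partial_\eps F)\dot\eps$, so the integrand is nonpositive by Lemma~\ref{lem:KL}(2). As $\theta=0$ there, the same bound holds.

Between two arcs, $y$ can only jump down. Fill each jump by letting $y$ decrease linearly at fixed $\eps$. This adds a nonnegative amount to $-\int\theta\dot y\,dt$. Now $y(t)$ is continuous and piecewise monotone, and $\eps(t)$ is nonincreasing. For all but finitely many levels $\ell$, the solutions $t_1<\dots<t_p$ of $y(t)=\ell$ are alternately upward and downward crossings. A change of variables on each monotone piece gives
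\[
-\int\theta(y(t),\eps(t))\,\dot y(t)\,dt=\int\sum_i\pm\,\theta\big(\ell,\eps(t_i(\ell))\big)\,d\ell,
\]
with alternating signs. The numbers $\eps(t_i)$ are monotone in $i$. Pairing consecutive terms therefore bounds the sum by $N+1$ in absolute value. Thus \eqref{eq:path} holds with $C_\kappa=2(N+1)\sup|Y|$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under \textup{(A1)--(A4)}, Algorithm~\ref{alg} has the following properties, for either safeguard and any learned candidates.
\begin{enumerate}
\item For $\etol=0$, we have $\sum_k\|\x_{k+1}-\x_k\|<\infty$, and $\x_k$ converges to a Clarke stationary point of \eqref{eq:phi}.
\item As $\etol\downarrow0$, condition \eqref{eq:stop} is attained after $O(\etol^{-3/2})$ evaluations with \textup{(P)}, and after $O(\etol^{-2})$ evaluations with \textup{(G)}. Here the constants depend on the problem and the run.
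\end{enumerate}
\end{theorem}

\begin{proof}
1. By \eqref{eq:mono}, some closed ball $B$ contains all the balls $B(\x_k,s_k)$. Apply Lemmas~\ref{lem:KL} and~\ref{lem:path} with $F(\x,\eps)=\phi_\eps(\x)$ and $\kappa(\eps)=\sigma\eps$. Choose $k_0$ with $\eps_{k_0}<\bar\eps$. We attach an arc to each iteration $k\ge k_0$.

For a descent iteration, keep $\eps=\eps_k$ and follow $\dot\x=-\nabla\phi_\eps/\|\nabla\phi_\eps\|$ from $\x_k$ for time $s_k/7$. By Lemma~\ref{lem:step}(1), this arc exists and ends at a value of $\phi_\eps$ that is at least $\phi_\eps(\vb_{k+1})\ge\phi_\eps(\x_{k+1})$. Along it $\|\nabla F\|\ge\kappa/20$, so $\omega\|\nabla F\|\ge1/20$ by \eqref{eq:omega}. Its contribution to \eqref{eq:path} is at least $s_k/140$.

For a reduction iteration, take the segment from $(\x_k,\eps_k)$ to $(\x_k,\eps_{k+1})$. On it, Lemma~\ref{lem:smooth}(3) gives $\|\nabla F\|\le(\sigma+hM\sqrt m)\eps_k$, while $\kappa\ge\sigma\eps_k/(1+h\eps_0)$. Hence
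\[
\omega\|\nabla F\|\le C_1:=(1+hM\sqrt m/\sigma)(1+h\eps_0).
\]
Its contribution is at least $-C_1\int_{\eps_{k+1}}^{\eps_k}w$.

The arcs of iterations $k_0,\dots,K$ form an admissible path. Therefore, for every $K$,
\[
\frac1{140}\sum_{k=k_0}^Ks_k\le C_\kappa+C_1\int_0^{\bar\eps}w(\eps)\,d\eps .
\]
So $S:=\sum_ks_k$ is finite. By \eqref{eq:mono} the sequence has finite length, and its limit is Clarke stationary by Theorem~\ref{thm:basic}.

2. In the proof of Theorem~\ref{thm:basic}(1), the number of full iterations is now at most $S/s_*$. By \eqref{eq:sstar}, this is $O(\etol^{-2})$ for (G) and $O(\etol^{-1})$ for (P). There are $O(\etol^{-1})$ other iterations. Multiplying by the cost of one iteration completes the proof.
\end{proof}

Finally we consider smoothing parameters that are fixed in advance. Let $\eps_k$ decrease strictly to $0$, and put $b_k=(\eps_{k-1}-\eps_k)/\eps_k$. We call the schedule \emph{regular} if $\sum_k\eps_k=\infty$, the sequence $b_k$ is bounded, and there is a positive definable function $\nu$ with
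\begin{equation}\label{eq:regular}
b_k\asymp\nu(\eps)\quad\text{uniformly for large $k$ and }\eps\in[\eps_k,\eps_{k-1}].
\end{equation}
The schedule $\eps_k=c(k+k_1)^{-\beta}$, with $c,k_1>0$, is regular for every $0<\beta\le1$: take $\nu(\eps)=\eps^{1/\beta}$. So is $\eps_k=1/\log(k+2)$: take $\nu(\eps)=\eps e^{-1/\eps}$.

\begin{theorem}\label{thm:schedule}
Assume \textup{(A1)--(A4)}, and let $\{\eps_k\}$ be regular. At every iteration compute $\vb_{k+1}$ by \textup{(G)}, and let $\x_{k+1}$ be either $\vb_{k+1}$ or a candidate that passes tests \textup{(a)} and \textup{(b)}. Then $\{\x_k\}$ has finite length and converges to a Clarke stationary point of \eqref{eq:phi}.
\end{theorem}

\begin{proof}
Write $\db_k=\nabla\phi_{\eps_k}(\x_k)$ and $s_k=\alpha_k\|\db_k\|$. The descent inequality and Lemma~\ref{lem:smooth}(1) again give \eqref{eq:mono}. Choose $B$ and $F$ as in the previous proof and obtain $w$ from Lemma~\ref{lem:KL}. Then apply Lemma~\ref{lem:path} with $\kappa=w\nu$. This is not circular, because $w$ does not depend on $\kappa$.

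We consider only large $k$. Put $\kappa_k=w(\eps_k)b_k\ge b_k$. By \eqref{eq:w} and the boundedness of $b_k$, we have $w(\eps)\asymp w(\eps_k)$ on $[\eps_k,\eps_{k-1}]$. Also $\alpha_k\asymp\eps_k$. Together with \eqref{eq:regular}, this gives on that interval
\begin{equation}\label{eq:compare}
\kappa(\eps)\asymp\kappa_k,\qquad w(\eps)(\eps_{k-1}-\eps_k)\asymp\alpha_k\kappa_k .
\end{equation}
Since $w$ is integrable, $\sum_k\alpha_k\kappa_k<\infty$.

Attach to iteration $k$ the segment from $(\x_k,\eps_{k-1})$ to $(\vb_{k+1},\eps_k)$, parametrized by $[0,1]$. Consecutive segments form an admissible path, by test (a). Let $\eta=(1-1/\delta_2)/2$. On the $k$th segment, Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:gradseg}
\|\nabla F-\db_k\|\le(1-2\eta)\|\db_k\|+M\sqrt m\,b_k .
\end{equation}
By \eqref{eq:compare}, we can fix $T$ so large that $\|\db_k\|\ge T\kappa_k$ implies, on the whole segment,
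\[
M\sqrt m\,b_k\le\eta\|\db_k\|,\qquad \kappa(\eps)\le\eta\|\db_k\|,\qquad w(\eps)|\dot\eps|\le\eta s_k/4 .
\]

Suppose first that $\|\db_k\|\ge T\kappa_k$. Then \eqref{eq:gradseg} yields $\kappa\le\|\nabla F\|\le2\|\db_k\|$ and
\[
-\langle\nabla F,\dot\x\rangle=\alpha_k\langle\nabla F,\db_k\rangle\ge\eta\alpha_k\|\db_k\|^2\ge\tfrac\eta2s_k\|\nabla F\| .
\]
Since $\omega\|\nabla F\|\ge1$, the segment contributes at least $\eta s_k/4$ to \eqref{eq:path}.

Suppose next that $\|\db_k\|<T\kappa_k$. Then $s_k\le T\alpha_k\kappa_k$. By \eqref{eq:omega}, \eqref{eq:compare} and \eqref{eq:gradseg}, the product $\omega\|\nabla F\|$ is bounded independently of $k$. The segment therefore contributes at least $-C\alpha_k\kappa_k$, for a constant $C$.

In the second case both the lengths $s_k$ and the negative contributions are summable. By \eqref{eq:path}, the lengths in the first case are summable too. Hence $\sum_ks_k<\infty$, and $\{\x_k\}$ has finite length by \eqref{eq:mono}. Since $\sum_k\alpha_k=\infty$, we have $\liminf_k\|\db_k\|=0$. The limit is Clarke stationary by Lemma~\ref{lem:smooth}(4).
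\end{proof}

\section{An Example of Nonconvergence}\label{sec:example}

We now show that the conclusion of Theorem~\ref{thm:main}(1) is false for the original LDA. In the example, $\phi_\eps$ has two wells whose distance does not tend to zero, and each geometric reduction sends the iterates from one well to the other.

\begin{theorem}\label{thm:example}
Fix $\gamma\in(0,1)$, $\sigma>0$ and $\delta_1\ge\delta_2>1$. There are semialgebraic $f,\g:\R^3\to\R$ satisfying \textup{(A1)--(A3)} with the following property. For every sufficiently small $\eps_0$ there is an $\x_0$ such that, in LDA with step sizes \eqref{eq:alpha} and $\tau_k=\alpha_k$, the subsequence at which $\eps$ is reduced does not converge. This remains true if $\ub_{k+1}$ is rejected in any set of iterations.
\end{theorem}

\begin{proof}
\emph{Step 1: the problem.} Let $R(v)=\ell v+\sqrt{1+\ell^2v^2}$, with $\ell>0$ chosen so that $R(1)=\gamma^{-1/2}$. Then $R>0$, $R'>0$ and $R(-1)=\gamma R(1)$. Put $c_0=\gamma/2$ and $Q=(-2,2)\times(-6,6)$. For small $\mu>0$, define near $\overline Q$
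\[
P(z,\theta)=(z^2-1)^2+\frac{(\theta-z)^2}{16},\qquad b=R(z\theta),\qquad c=\sqrt{c_0^2-2\mu P},\qquad a=bc .
\]
Using a cutoff, extend $a$ and $b$ from $Q$ to compactly supported semialgebraic $C^2$ functions on $\R^2$. Let $\chi$ be a compactly supported semialgebraic $C^2$ function on $\R$ that equals $1$ on $[-1,1]$. For a constant $\Lambda\ge1$ and $\x=(s,p,t)$, set
\[
\g(\x)=\chi(s)s^4\,b(p/s^2,\Lambda t),\qquad
f(\x)=-\chi(s)s^4\,a(p/s^2,\Lambda t)+\max\{\|\x\|-10,0\}^2,
\]
where the two products are zero at $s=0$. The products have compact support, and $p/s^2$ is bounded wherever they are nonzero. For $s\ne0$ their gradients are $O(s^2)$ and their Hessians are bounded. So they have bounded Lipschitz gradients on $\R^3$, and (A1)--(A3) hold.

For $s>0$ use the coordinates $\zeta=(q,z,\theta)=(s^4/\eps,\,p/s^2,\,\Lambda t)$. On the open set
\[
\mathcal O=\{\zeta:(z,\theta)\in Q,\ 0<qb<1\},
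\]
and for small $\eps$, we have $f=-\eps qbc$ and $r_\eps=\eps(qb)^2/2$. Thus
\[
\phi_\eps=\eps\big(E(\zeta)-c_0^2/2\big),\qquad E=\tfrac12(qb-c)^2+\mu P .
\]
The function $E$ is independent of $\eps$ and $\Lambda$. It is invariant under $(q,z,\theta)\mapsto(q,-z,-\theta)$.

\emph{Step 2: the landscape.} Let $U_\pm=\{\zeta\in\mathcal O:\pm z>0,\ E<\mu/2\}$. On these sets $P<1/2$ and $|qb-c|<\sqrt\mu$. So for small $\mu$ the closure of $U_\pm$ is a compact subset of $\mathcal O\cap\{\pm z>0\}$. At a critical point of $E$ we have $qb=c$, and then $\nabla P=0$. Hence the only critical point in $\overline{U_\pm}$ is $\zeta_\pm=(c_0/R(1),\pm1,\pm1)$.

A reduction of $\eps$ divides $q$ by $\gamma$. It maps $\zeta_+$ to the upper endpoint of the segment
\[
\Sigma=\{(c_0/R(-1),\,z,\,1):z_\mu\le z\le1\},\qquad z_\mu=-1+\mu^{2/3}.
\]
On $\Sigma$ we have $qb\le1/2$, so $\Sigma\subset\mathcal O$. There is a constant $C_0>0$, independent of $\mu$, such that $qb_z\ge C_0$ and $qb-c\ge qb-c_0\ge C_0\mu^{2/3}$ on $\Sigma$. Since $c_z=O(\mu)$, for small $\mu$ we get
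\[
E_z=(qb-c)(qb_z-c_z)+\mu P_z>0\quad\text{on }\Sigma .
\]
At the lower endpoint, $E=\mu/4+o(\mu)$, so this point lies in $U_-$ for small $\mu$.

Fix such a $\mu$. Choose $\varrho\in(0,1/2)$ so that the closed $2\varrho$-neighborhood $\mathcal N$ of $\Sigma$ lies in $\mathcal O\cap\{E_z>0\}$, and the $2\varrho$-ball about the lower endpoint lies in $U_-$. By compactness, we can then fix $\Lambda$ so large that
\begin{equation}\label{eq:well}
\zeta\in\overline{U_\pm},\quad \|\nabla_\zeta E\|\le2\sigma/\Lambda\qquad\Longrightarrow\qquad\|\zeta-\zeta_\pm\|\le\gamma\varrho .
\end{equation}
The problem is now fixed. We choose $\eps_0$ last, small enough for the estimates below.

\emph{Step 3: the iterations.} The chain rule gives
\begin{equation}\label{eq:chain}
\partial_s\phi_\eps=\frac\eps s(4qE_q-2zE_z),\qquad \partial_p\phi_\eps=\frac\eps{s^2}E_z,\qquad \partial_t\phi_\eps=\eps\Lambda E_\theta .
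\end{equation}
On compact subsets of $\mathcal O$ we have $s\asymp\eps^{1/4}$, and $\alpha_k\asymp\eps$. Hence, at fixed $\eps$, the gradient step changes $\zeta$ by
\begin{equation}\label{eq:increment}
\big(0,\,-\alpha_kE_z/q,\,0\big)+O(\eps^{3/2}).
\end{equation}
The same computation applies to $f$ and $r_\eps$ separately, since each is $\eps$ times a fixed smooth function of $\zeta$. The intermediate point $\z_{k+1}$ in \eqref{eq:lda} differs from $\x_k$ by $O(\eps)$ in these coordinates. So \eqref{eq:increment} also holds for $\ub_{k+1}$ when $\tau_k=\alpha_k$.

Call the iterations that share one value of $\eps$ a stage. Suppose that a stage starts within $\varrho$ of the upper endpoint of $\Sigma$. In $\mathcal N$, each step lowers $z$ by an amount of order $\eps$ and changes $(q,\theta)$ by $O(\eps^{3/2})$. No reduction occurs there, because $|\partial_p\phi_\eps|\asymp\sqrt\eps$. Within $O(1/\eps)$ steps $z$ passes $z_\mu$, while $(q,\theta)$ changes by only $O(\sqrt\eps)$. The iterates therefore stay in $\mathcal N$ until then, and enter $U_-$.

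For the rest of the stage they remain in $U_-$. Indeed, a step of size $O(\eps)$ from $U_-$ cannot leave $\mathcal O\cap\{z<0\}$, and $E$ does not increase. The stage is finite, since the descent inequality would otherwise force $\nabla\phi_\eps(\x_k)\to0$. At its end $\|\nabla\phi_\eps\|<\sigma\eps$, so \eqref{eq:chain} gives
\[
|E_q|+|E_z|=O(\eps^{1/4}),\qquad |E_\theta|\le\sigma/\Lambda .
\]
By \eqref{eq:well}, the last iterate is within $\gamma\varrho$ of $\zeta_-$. After the reduction it is within $\varrho$ of the mirror image of the upper endpoint of $\Sigma$.

Take $\x_0$ at the upper endpoint of $\Sigma$. By symmetry and induction, the stages end alternately with $\theta<-1/2$ and $\theta>1/2$. Since $t=\theta/\Lambda$, the subsequence does not converge.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Definability of the network is not enough to make LDA converge. Convergence does hold once the smoothing parameter is reduced harmonically and the length of the learned step is controlled. This is compatible with the best known complexity order under the original assumptions. The same geometric estimate proves convergence of variable smoothing for every nonsummable power schedule. Our bounds on the length, and hence the constants in Theorem~\ref{thm:main}(2), are not explicit. We have not tested how the modifications affect reconstruction quality.

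\end{document}
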